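# Constant-Step Shuffled AGDA Pays the Seventh Power of the Condition Number on Two-Sided PŁ Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of alternating gradient descent ascent (AGDA) without replacement on smooth finite sums that satisfy a two-sided Polyak-Łojasiewicz inequality and have bounded gradient variance. For $n$ components and $K$ epochs, Das, Schölkopf and Muehlebach proved a rate of $\tilde O(\kappa^8\sigma^2/\mu nK^2)$ under *Random Reshuffling* (RR), and $n$ times this under *Adversarial Shuffling* (AS). The best known lower bound for RR has $\kappa$ in place of $\kappa^8$. We show that the correct exponent is seven in both cases. For optimally tuned constant step-sizes, $\kappa$ above a universal constant and enough epochs, our upper and lower bounds agree up to universal constants, logarithms included. The lower bound for RR uses dimension $n+6$ and holds surely for *every* sequence of permutations, so no ordering rule has a better worst-case rate in this regime. Without the logarithms, the lower bounds extend to non-increasing step-sizes that have a fixed ratio and are at most $1/nl$, where $l$ is the smoothness constant.

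## 1 Introduction

Adversarial and robust learning lead to finite-sum minimax problems,
$$\min_x\max_y\ F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),$$
in which $F$ is often neither convex nor concave. The two-sided Polyak-Łojasiewicz (2PŁ) condition of Yang et al. [16] describes a class of such problems on which AGDA converges globally. In practice the components are visited in epochs, each of which follows a permutation of the data. Three ways of choosing the permutations concern us.

**Random Reshuffling** (RR): every pass uses a fresh uniform permutation.

**Incremental Gradient** (IG): every pass uses the identity.

**Adversarial Shuffling** (AS): an adversary picks the permutations.

Suppose that both PŁ constants equal $\mu$, the components are $l$-smooth, their gradient variance is at most $\sigma^2$, and $\kappa=l/\mu$. Das et al. [4, Theorem 3] proved that after $\tilde\Omega(\kappa^3)$ epochs the error of AGDA is $\tilde O(\kappa^8\sigma^2/\mu nK^2)$ under RR and $\tilde O(\kappa^8\sigma^2/\mu K^2)$ under AS. Lower bounds for minimization show that the powers of $n$ and $K$ are right. These bounds do not involve the second player, and the best of them for RR is $\Omega(\kappa\sigma^2/\mu nK^2)$ [2, 6]. This leaves a gap of $\kappa^7$, which might be due to the analysis, the step-sizes or the data order.

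### 1.1 Contributions

We show that exactly one power of $\kappa$ can be removed. Our lower bounds assume $n\ge2$ and condition numbers above a universal constant.

**A lower bound for every data order:** For any constant step-sizes and $K\ge\kappa^3$, we construct an instance of dimension at most $n+6$ on which every sequence of permutations leaves an error of $\Omega(\min\{\Delta,\kappa^7\sigma^2/\mu nK^2\})$. Here $\Delta$ bounds the initial error. The main construction stops all progress of both players, although the objective has no suboptimal stationary point.

**A lower bound for data ordering attacks:** Under the same conditions, the fixed IG order forces $\Omega(\min\{\Delta,\kappa^7\sigma^2/\mu K^2\})$ in dimension eight.

**Matching upper bounds:** We lower the exponent in [4] from eight to seven, keeping its algorithm and step-size ratio. For condition numbers $\kappa_1\ge\kappa_2$ and enough epochs, the exact rate of RR is $\kappa_1^3\kappa_2^5\sigma^2/lnK^2$ times a squared logarithm.

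## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $z=(x,y)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. A function $f$ is $m$-PŁ if it attains its minimum and $|\nabla f|^2\ge2m(f-\min f)$. The assumptions are those of [4].

**Assumption 1 (Component Smoothness).** Each $\nabla f_i$ is $l$-Lipschitz.

**Assumption 2 (2PŁ Condition).** Every $F(\cdot,y)$ is $\mu_1$-PŁ, every $-F(x,\cdot)$ is $\mu_2$-PŁ, and $\Phi(x)=\max_yF(x,y)$ attains its minimum $\Phi^*$.

**Assumption 3 (Bounded Gradient Variance).** For all $z$, $\frac1n\sum_i|\nabla f_i(z)-\nabla F(z)|^2\le\sigma^2$.

As in [4, 16], the error is measured by
$$V(x,y)=[\Phi(x)-\Phi^*]+\tfrac1{10}[\Phi(x)-F(x,y)].$$

Epoch $k$ of AGDA uses two permutations $\pi_k,\pi_k'$ and makes two passes:

1. For $i=1,\dots,n$, set $x\leftarrow x-\alpha\nabla_xf_{\pi_k(i)}(x,y)$.
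2. For $i=1,\dots,n$, set $y\leftarrow y+\beta\nabla_yf_{\pi_k'(i)}(x,y)$.

The iterate after $k$ epochs is $z_k$. A *schedule* is a non-increasing sequence of positive pairs $(\alpha_k,\beta_k)$, one per epoch, with a fixed ratio $\eta=\beta_k/\alpha_k$.

## 3 Lower Bounds for Two-Sided PŁ Objectives

### 3.1 Setting

Fix $n\ge2$ and $\sigma,\Delta>0$. Let $\mathcal P$ be the class of instances $(f_1,\dots,f_n;z_0)$, in any dimension, that satisfy Assumptions 1–3 and $V(z_0)\le\Delta$. Put $\kappa_j=l/\mu_j\ge1$ and
$$Q=\kappa_1\kappa_2\min\{\kappa_1,\kappa_2\},\qquad S=\frac{\kappa_1\kappa_2\sigma^2}{l},$$
$$\phi_{\rm RR}(w)=\frac{\min\{w,w^2\}}n,\qquad \phi_{\rm AS}(w)=\min\{1,w^2\}.$$
For $\bullet\in\{{\rm RR},{\rm AS}\}$, we say that a bound holds *for the orders of type $\bullet$* in the following sense. For RR it holds for every sequence of permutations. For AS it holds for the IG order.

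### 3.2 Analysis of RR and AS

**Theorem 1 (Lower bounds for AGDA without replacement).** *There are universal constants $c,\kappa_0>0$ with the following property. Let $\kappa_1,\kappa_2\ge\kappa_0$, $K\ge1$, $t\ge1$ and $\bullet\in\{{\rm RR},{\rm AS}\}$.*

*(a) For any constant step-sizes $\alpha,\beta>0$, some instance in $\mathcal P$ satisfies*
$$\min_{k\le K}V(z_k)\ \ge\ c\,\min\big\{e^{-t}\Delta,\ S\,\phi_\bullet(tQ/K)\big\}\tag{1}$$
*for the orders of type $\bullet$. Its dimension is at most $n+6$ for RR and at most $8$ for AS.*

*(b) For $t=1$, the same is true for any schedule with $\max\{\alpha_1,\beta_1\}\le1/nl$.*

*(c) If $c$ is replaced by $c/\log(2nK)$, a single instance of larger dimension satisfies (1) for all constant step-sizes at once.*

*Proof outline.* The complete proof is in Appendix B. Suppose $\beta\ge\alpha$. Noiseless examples show that good step-sizes must satisfy $\beta\gtrsim\kappa_2^2\alpha$ and $\alpha\gtrsim t/\mu_1nK$. Hence $w=ln\beta\gtrsim tQ/K$. It remains to turn this large ascent step into an error of $S\phi_\bullet(w)$, which we do in two stages.

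First, we put a wall with a small hole across the path of the maximizing player. Exact gradient ascent would pass through the hole. The component gradients shake the iterate sideways, so it spends a fixed fraction of every epoch outside the hole and is pushed back. This holds the player at a suboptimality of $E\asymp\kappa_2\sigma^2\phi_\bullet(w)/l$.

Second, while this player is held, the gradient in the trapped coordinates alone certifies its PŁ inequality. We may therefore add a side game with values of order $E$. We add a bilinear game on which AGDA rotates forever. Along the rotation we switch off a slope of size $\sqrt{lE}$ in one coordinate of the minimizing player. The rotating gradient certifies this player's PŁ inequality but yields no progress. The remaining error is of order $lE/\mu_1=\kappa_1E$. ∎

**Comparison with earlier lower bounds:** For $\kappa_1=\kappa_2=\kappa$, $K\ge\kappa^3$ and $t=1$, the second term of (1) is $\kappa^7\sigma^2/\mu nK^2$ for RR and $\kappa^7\sigma^2/\mu K^2$ for AS. These exceed the bounded-noise lower bounds of [2] and [8] by $\kappa^6$. The RR bound also covers a single reused shuffle and any adaptive ordering rule. The bounds of [2] for such rules decay as $1/n^2K^2$.

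## 4 Matching Upper Bounds

For comparison we include *uniform sampling* (US), the stochastic AGDA of [16]. It runs $nK$ rounds, each consisting of one descent step and one ascent step with independent uniform indices. We call its final iterate $z_K$ and set $\phi_{\rm US}(w)=w/n$.

**Theorem 2 (Convergence of AGDA-RR/AS).** *Let Assumptions 1–3 hold, let $\beta=\frac{73}2\kappa_2^2\alpha$, and put $w=ln\beta$. If $w\le1/8$, then*
$$\mathbb E\,V(z_K)\le15\exp\Big(-\frac{wK}{110\kappa_1\kappa_2^2}\Big)V(z_0)+450\,\kappa_2\max\{\kappa_1,\kappa_2\}\frac{\sigma^2}l\,\phi_\bullet(w)$$
*for $\bullet={\rm RR}$. For $\bullet={\rm AS}$ the bound holds for every sequence of permutations. For $\bullet={\rm US}$ it holds whenever $w\le n/8$.*

The proof, in Appendix C, adds the Moreau envelope of $\Phi$ to the Lyapunov function. A suboptimality $D$ of the maximizing player costs order $l\kappa_2D$ in the descent of $\Phi$, but only order $lD$ in the descent of the envelope.

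Define the optimally tuned worst-case errors over constant step-sizes by
$${\rm Err}_{\rm RR}=\inf_{\alpha,\beta>0}\sup_{\mathcal P}\mathbb E\,V(z_K),\qquad {\rm Err}_{\rm AS}=\inf_{\alpha,\beta>0}\sup_{\mathcal P}\max_{\pi_1,\pi_1',\dots}V(z_K).$$

**Theorem 3 (Exact rates).** *Let $\kappa_1\ge\kappa_2\ge\kappa_0$, and put*
$$\mathcal R_{\rm RR}=\frac{\kappa_1^3\kappa_2^5\sigma^2}{l\,nK^2},\qquad\mathcal R_{\rm AS}=\frac{\kappa_1^3\kappa_2^5\sigma^2}{l\,K^2},\qquad\Lambda=\log\frac\Delta{\mathcal R_\bullet}.$$
*If $\Lambda\ge2$ and $K\ge880\,\kappa_1\kappa_2^2\Lambda$, then ${\rm Err}_\bullet\asymp\mathcal R_\bullet\Lambda^2$.*

*Proof.* Here $Q=\kappa_1\kappa_2^2$. Theorem 2 with $w=110\Lambda Q/K$ gives the upper bound. For the lower bound take $t=\Lambda/2$ in Theorem 1(a). Then $S\phi_\bullet(tQ/K)=\mathcal R_\bullet t^2$ and $e^{-t}\Delta=\mathcal R_\bullet e^t\ge\mathcal R_\bullet t^2$. ∎

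**Comparison with uniform sampling:** Let $\kappa_1\ge\kappa_2\ge\kappa_0$. Suppose that $t\ge1$ solves $e^{-t}\Delta=StQ/nK$ and that $880tQ/n\le K\le tQ$. Theorem 2 with $w=110tQ/K$ gives US an error of at most $CStQ/nK$. Theorem 1 gives every ordering rule a worst-case error of at least $cStQ/nK$. In this range, which extends to about $\kappa_1\kappa_2^2$ epochs, sampling without replacement gains at most a constant factor.

**Effectiveness of data ordering attacks:** In the regime of Theorem 3, the worst order costs a factor of $n$ over RR, up to logarithms. A single fixed order already attains the rate of an unrestricted adversary.

## 5 Conclusion

For constant step-sizes and enough epochs, the 2PŁ guarantees of [4] can be improved by one power of the condition number and no further. Our lower bounds concern the epoch iterates of AGDA. We leave open schedules that increase or change their ratio, averaged outputs, RR in fixed dimension, and the exact rate in $V$ when $\kappa_1\ll\kappa_2$.

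# Appendix

## A Useful Lemmas

Dividing the components by $l$ and multiplying the step-sizes by $l$ leaves the iterates unchanged. **We take $l=1$ in all proofs.**

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$ and has $|\chi'|\le2$. On $\mathbb R^2$ put
$$\psi(y)=\chi(|y|/2)\,(1-\chi(4|y|)),\qquad x\wedge y=x_1y_2-x_2y_1.$$
Thus $\psi=1$ for $\frac12\le|y|\le2$, and $\psi=0$ unless $\frac14<|y|<4$. A cutoff has zero gradient wherever it equals $1$, so it can be ignored when differentiating at such a point.

**Lemma A.1 (Dominated perturbations).** *Let $f_0$ be an $m$-strongly convex quadratic, and let $P$ be smooth with $|\nabla P|\le\frac12|\nabla f_0|$. Then $f=f_0+P$ has the same minimizer as $f_0$ and is $m/6$-PŁ.*

*Proof.* Along the gradient flow of $f_0$, the rate of decrease of $f$ is between $\frac12$ and $\frac32$ times that of $f_0$. Integrating from $x$ to the minimizer $x^*$ gives
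$$\tfrac12(f_0(x)-f_0(x^*))\le f(x)-f(x^*)\le\tfrac32(f_0(x)-f_0(x^*)).$$
Hence $x^*$ minimizes $f$, and $|\nabla f|^2\ge\frac14|\nabla f_0|^2\ge\frac m3(f-f(x^*))$. ∎

**Lemma A.2 (Rotation).** *Start from $X=e_1$ and $Y=e_2$ in $\mathbb R^2$. In epoch $k$ perform $X\leftarrow X-a_kY$ and $Y\leftarrow Y+b_kX$, in either fixed order, each split into $n$ equal steps. Suppose that $a_k>0$ is non-increasing, $b_k=\omega a_k$ with $\omega\in[1,2]$, and $a_1b_1\le\frac14$. Then after every step $X\wedge Y=1$ and $\frac12\le|X|,|Y|\le2$.*

*Proof.* Each step moves one vector parallel to the other, which preserves $X\wedge Y$.

Let $N_j$ and $I_j$ be the values of $\omega|X|^2+|Y|^2$ and $\langle X,Y\rangle$ after $j$ passes. If pass $j$ lies in epoch $k$, then $N_j-N_{j-1}=\pm b_k(I_{j-1}+I_j)$, with the minus sign for an $X$-pass. The signs alternate, $I_0=0$, and $b_k$ is non-increasing. Summing therefore gives
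$$N_J-N_0\le b_1\max_{j\le J}|I_j|\le\frac{b_1}{2\sqrt\omega}\max_{j\le J}N_j\le\frac14\max_{j\le J}N_j.$$
So $N_j\le\frac43(1+\omega)\le4$ for all $j$. Thus $|X|,|Y|\le2$ at the ends of passes, and by convexity also within them. Finally, $|X||Y|\ge X\wedge Y=1$. ∎

The next lemma describes the wall. Put $\delta=1/160$. For $0<m_2\le\delta/4$ and $(u,v)\in\mathbb R^d\times\mathbb R$, define
$$B_0=\tfrac12|u|^2+\tfrac{m_2}2\big(v+\delta/m_2\big)^2,\qquad B=B_0-\tfrac1{20}\big(1-\chi(|u|)\big)\int_0^v\chi.$$
The gradient of $B-B_0$ vanishes for $|u|\le1$ and has norm at most $\frac14$ elsewhere. Consequently
$$|\nabla(B-B_0)|\le\tfrac14|u|\le\tfrac14|\nabla B_0|.\tag{2}$$

**Lemma A.3 (The wall cannot be crossed).** *Let $h\ge1$ be an integer and $0<\gamma h\le\frac1{16}$. Consider $H\in[2h,4h]$ steps of the form*
$$(u,v)\leftarrow(u,v)-\gamma\big(\nabla B(u,v)+(\xi,0)\big),$$
*where $\xi$ varies between steps. Suppose that for $j\le h$ the sum of any $j$ consecutive vectors $\xi$ has norm $\Sigma_j$, where $\Sigma_1\le\dots\le\Sigma_h$ and $\gamma\Sigma_h\ge5$. If $v\ge0$ at the start, then $v\ge-\frac14$ throughout and $v\ge0$ at the end, whatever the initial $u$.*

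*Proof.* **Step 1: Many steps miss the hole.** Let $u_0,\dots,u_{H-1}$ be the values of $u$ at which gradients are evaluated. Suppose that $j<h$ and $|u_j|<2$, and put $U=\max_{0\le i\le h}|u_{j+i}|$. By (2), $|\nabla_uB|\le2|u|$. Hence $U\le2+\gamma\Sigma_h+U/8$, and
$$|u_{j+h}|\ge\gamma\Sigma_h-2-U/8\ge(6\gamma\Sigma_h-16)/7\ge2.$$
So each of the $h$ disjoint pairs $\{j,j+h\}$ contains a step with $|u|\ge2$.

**Step 2: These steps outweigh the others.** We have
$$\partial_vB=\delta+m_2v-\tfrac1{20}(1-\chi(|u|))\chi(v).$$
A step sends $v$ to at least $(1-\gamma m_2)v-\gamma\delta$. This expression increases with $v$ and is at least $v-\gamma$ for $v\le1$. Therefore $\min\{v,1\}$ falls by at most $\gamma H\le\frac14$ in total. This proves the first claim, and also the second if $v$ starts at $\frac14$ or above.

If $v$ starts in $[0,\frac14)$, it stays in $[-\frac12,\frac12]$, because $|\partial_vB|\le1$ for $|v|\le1$. There $\chi(v)=1$ and $\delta+m_2v\le2\delta$. By Step 1, the net change in $v$ is at least $\gamma(h/20-2\delta H)\ge0$. ∎

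The last lemma switches off a slope while preserving the PŁ inequality. Put $\varepsilon_0=2^{-8}$. For $0<m_1\le2^{-20}$, $p\in\mathbb R$ and $X,Y\in\mathbb R^2$, define
$$A(p)=\frac{(1+m_1p)^2}{2m_1},\qquad\zeta=\chi(p)\,\chi(2\varepsilon_0|X|)\,\psi(Y),$$
$$R(p,X,Y)=\chi(\varepsilon_0^2p)\,\chi(\varepsilon_0|X|)\,\chi(|Y|/4)\,\langle X,Y\rangle-p\,\zeta.$$
The function $R$ is smooth, compactly supported and independent of $m_1$. It satisfies $|R|\le2^{13}\le1/(128m_1)$.

**Lemma A.4 (Switching off a slope).** *For every $Y$ and every $\theta\in[0,1]$, the function $A+\theta R$ of $(p,X)$ has minimum $0$ and is $m_1/200$-PŁ. Moreover $|\partial_p(A+\theta R)|\le7$ for $|p|\le1/(2m_1)$. If $p=0$, $|X|\le2$ and $\frac12\le|Y|\le2$, then*
$$\nabla_{p,X,Y}(A+R)=(0,Y,X).\tag{3}$$

*Proof.* Outside the slab $|p|\le2/\varepsilon_0^2$ the function equals $A$, which is $m_1$-PŁ and vanishes at $p=-1/m_1$. On the slab $m_1|p|\le\frac18$, so $0<A+\theta R\le1/m_1$. For the first claim it thus suffices to show that the gradient in $(p,X)$ has norm at least $\frac1{10}$ on the slab.

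The $p$-derivative of the first term of $R$ is at most $32\varepsilon_0=\frac18$ in absolute value. Since $p\chi'(p)\le0$, we get
$$\partial_p(A+\theta R)\ge\tfrac34-\theta\zeta.$$
This suffices if $\theta\zeta\le\frac12$. Otherwise $\theta>\frac12$, $|p|<2$, $|X|<1/\varepsilon_0$ and $\frac14<|Y|<4$. The cutoffs in the first term of $R$ then equal $1$, and
$$|\nabla_X(A+\theta R)|\ge\tfrac12\big(\tfrac14-8\varepsilon_0\big)>\tfrac1{10}.$$

For $|p|\le1/(2m_1)$ we have $|\partial_p(A+\theta R)|\le\frac32+\frac18+5\le7$. At the points in (3) all cutoffs equal $1$, so the gradient is that of $A(p)+\langle X,Y\rangle-p$. ∎

## B Analysis of the Hard Instances

### B.1 Two Reductions

**Dilation.** Replace $f_i$ by $\lambda^2f_i(\cdot/\lambda)$ and $z_0$ by $\lambda z_0$. This preserves Assumptions 1 and 2, multiplies the iterates by $\lambda$, and multiplies the error and the variance by $\lambda^2$.

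**Exchanging the players.** Running AGDA on $(y,x)\mapsto-F(x,y)$ amounts to running it on $F$ with the ascent pass first. The step-sizes and PŁ constants are exchanged, and the error becomes
$$V'=[\max\Psi-\Psi(y)]+\tfrac1{10}[F(x,y)-\Psi(y)],\qquad\Psi(y)=\min_xF(x,y).$$
The bound (1) is symmetric in $\kappa_1$ and $\kappa_2$. It therefore suffices to treat $\eta\ge1$, provided we allow either pass to come first and either error $W\in\{V,V'\}$. All statements below have this generality. They assume $\kappa_1,\kappa_2\ge\kappa_0$ for a sufficiently large universal $\kappa_0\ge8$.

### B.2 The Noisy Instance

**Proposition B.1.** *Let $\bar\eta\ge1$ and $\beta_*>0$. There is an instance satisfying Assumptions 1 and 2, with variance at most $1000/\phi_\bullet(n\beta_*)$ and $W(z_0)\le C\kappa_1\kappa_2$, that has the following property. For every schedule with*
$$\eta\in[\bar\eta,2\bar\eta],\qquad\beta_1\le2,\qquad n\alpha_1\le8,\qquad\sum_{k\le K:\ \beta_k<\beta_*}n\alpha_k\le\frac{\kappa_1}{3000},$$
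*and for the orders of type $\bullet$, we have $W(z_k)\ge c\kappa_1\kappa_2$ for all $k\le K$.*

*Proof.* **Step 1: Construction.** Let $\tau\le\frac1{32}$ be a universal constant, fixed in Step 2, and set
$$m_1=\frac{200\mu_1}\tau,\qquad m_2=\frac{6\mu_2}\tau,\qquad s^2=\frac{2^{-19}\delta^2}{m_2},\qquad\theta(v)=\chi\Big(\frac{4m_2\min\{v,0\}}\delta\Big).$$
For large $\kappa_0$ we have $m_1\le2^{-20}$ and $m_2\le\delta/4$. The function $\theta$ is smooth, equals $1$ for $v\ge-1$, and vanishes for $v\le-\delta/(2m_2)$.

Write the variables of the two players as $x=(sp,sX)$ and $y=(s\sqrt{\bar\eta}\,Y,u,v)$. Define
$$F=\tau\Big\{s^2\big[A(p)+\theta(v)R(p,X,Y)\big]-B(u,v)\Big\},\qquad f_i=F-\tau\langle\xi_i,u\rangle.$$
Start at $p=0$, $X=e_1$, $Y=e_2$, $u=0$ and $v=0$. With $\rho^2=1000/(\tau^2\phi_\bullet(n\beta_*))$, take
$$\xi_i=\rho\,(e_i-\mathbf 1/n)\in\mathbb R^n\ \text{ for RR},\qquad\xi_i=\rho\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n\big)\in\mathbb R^2\ \text{ for AS}.$$
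In both cases $\sum_i\xi_i=0$ and $|\xi_i|\le\rho$, which gives the variance bound.

**Step 2: Smoothness.** Differentiate with respect to $(x,y)$. The Hessians of $s^2A$ and $B$ are bounded by universal constants. The Hessian blocks of $s^2\theta R$ are bounded by $C$, $Cs|\theta'|\le C\sqrt{m_2}$ and $Cs^2|\theta''|\le Cm_2$. So $F/\tau$ is $C$-smooth, with $C$ independent of $\tau$. We fix $\tau\le\min\{1/C,\frac1{32}\}$ and choose $\kappa_0$ afterwards.

**Step 3: The 2PŁ condition.** By Lemma A.4, $F$ is PŁ in $x$ with constant $\tau m_1/200=\mu_1$, and $\Psi=-\tau B$.

For the other player, fix $(p,X,Y)$. Wherever $\theta'\ne0$ we have $|\nabla B_0|\ge\delta+m_2v\ge\delta/2$, while
$$s^2|\theta'R|\le s^2\cdot\frac{8m_2}\delta\cdot2^{13}=\frac\delta8.$$
Together with (2), this shows that Lemma A.1 applies to $B-s^2\theta R$ as a perturbation of $B_0$ in $(u,v)$. Its minimizer is $(0,-\delta/m_2)$, where $B=\theta=0$. Thus $\max_{u,v}F=\tau s^2A(p)$ for every $Y$, which gives $\Phi=\tau s^2A(p)$. The lemma also gives
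$$|\nabla_yF|^2\ge|\nabla_{u,v}F|^2\ge2\cdot\frac{\tau m_2}6(\Phi-F)=2\mu_2(\Phi-F).$$
Since $\min\Phi=\max\Psi=0$, the initial error satisfies
$$W(z_0)\le\tfrac{11}{10}(\Phi-\Psi)(z_0)=\tfrac{11}{10}\tau\Big(\frac{s^2}{2m_1}+\frac{\delta^2}{2m_2}\Big)\le C\kappa_1\kappa_2.$$

**Step 4: Epochs with $\beta_k\ge\beta_*$.** These epochs form an initial segment. In such an epoch put
$$\gamma=\tau\beta_k,\qquad h=\max\{1,\lfloor\min\{n/2,1/\beta_k\}\rfloor\}.$$
Then $\frac14\min\{n,1/\beta_k\}\le h\le n/2$ and $\gamma h\le2\tau\le\frac1{16}$.

For RR, any $j$ distinct vectors $\xi_i$ have a sum of norm $\Sigma_j=\rho\sqrt{j(1-j/n)}$. For AS, any $j$ consecutive ones have a sum of norm $\Sigma_j=\rho\sin(\pi j/n)/\sin(\pi/n)$. Both expressions increase for $j\le n/2$, where they are at least $\rho\sqrt{j/2}$ and $2\rho j/\pi$ respectively. In both cases
$$\gamma^2\Sigma_h^2\ge\tau^2\rho^2\phi_\bullet(n\beta_k)/40\ge25.$$

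While $v\ge-1$ we have $\theta=1$ and $\theta'=0$, so $(u,v)$ follows the recursion of Lemma A.3. Split each ascent pass into blocks of length between $2h$ and $4h$. Induction over the blocks shows that $v\ge-\frac14$ at all times.

By (3), as long as $p=0$ and $\frac12\le|X|,|Y|\le2$, the coordinate $p$ does not move. The pair $(X,Y)$ then follows Lemma A.2 with $a_k=\tau n\alpha_k$ and $b_k=\tau n\beta_k/\bar\eta$. Here $\omega=\eta/\bar\eta\in[1,2]$ and $a_1b_1\le128\tau^2\le\frac14$. The lemma shows that these conditions persist, so $p=0$ throughout the segment.

**Step 5: The remaining epochs.** While $|p|\le1/(2m_1)$, each descent step moves $p$ by at most $7\tau\alpha_k$. These amounts sum to at most $7\tau\kappa_1/3000<1/(2m_1)$. Hence $|p|\le1/(2m_1)$ up to epoch $K$. It follows that $A\ge1/(8m_1)$ and $A+\theta R\ge1/(10m_1)$. Finally,
$$V\ge\tau s^2A,\qquad V'\ge\tfrac1{10}\tau s^2(A+\theta R),$$
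and $s^2/m_1\asymp\kappa_1\kappa_2$. ∎

### B.3 Small Step-Size Ratios

Ha [7] showed that a ratio of order $\kappa_2^2$ is needed on nonconvex-PŁ games. We require a version for the two-sided class and for epoch-wise alternation.

**Proposition B.2.** *There is a universal $c_1\in(0,1]$ with the following property. For each $\bar\eta\in[1,c_1\kappa_2^2]$, some instance with identical components satisfies Assumptions 1 and 2 and has $W(z_k)\ge cW(z_0)>0$ for all $k$, under every schedule with $\eta\in[\bar\eta,2\bar\eta]$ and $n\sqrt{\alpha_1\beta_1}\le64$.*

*Proof.* **Step 1: Construction.** Let $\varepsilon\le\frac1{16}$ be a small universal constant, $r=\varepsilon/(2\sqrt{\bar\eta})$ and $m=\varepsilon^2r$. The minimizing player holds $x\in\mathbb R^2$ and the maximizing player holds $(y,q)\in\mathbb R^2\times\mathbb R$. Put $G=G_0+P$, where
$$G_0=\tfrac12|x|^2+\langle x,y\rangle-\tfrac m2|y|^2-\tfrac m2(q+1/\varepsilon)^2,$$
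$$P=\chi(|x|/\varepsilon)\,\psi(y)\,\chi(q)\,T,\qquad T=-\tfrac12|x|^2+\tfrac m2|y|^2+\varepsilon q\,(x\wedge y).$$

**Step 2: The 2PŁ condition.** On the support of $P$ we have $|x|\le2\varepsilon$, $\frac14\le|y|\le4$ and $|q|\le2$. There $|T|+|\nabla_{y,q}T|\le C(\varepsilon|x|+m)\le C\varepsilon^2$ and $|\nabla_xT|\le C\varepsilon$, with constants independent of $\varepsilon$. It follows that on this support
$$|\nabla_xP|\le C\varepsilon,\qquad|\nabla_xG_0|\ge\tfrac18,$$
$$|\nabla_{y,q}P|\le C(\varepsilon|x|+m),\qquad|\nabla_{y,q}G_0|\ge\tfrac12\big(|x|+m(1/\varepsilon-6)\big)\ge\frac{\varepsilon|x|+m}{4\varepsilon}.$$
Fix $\varepsilon$ so small that Lemma A.1 applies to both players. Then $G$ is 2PŁ with constants $\frac16$ and $\frac m6$. Its best responses are those of $G_0$, and they lie outside the support of $P$. So for $G$,
$$\Phi=\tfrac12(1+1/m)|x|^2,\qquad\Psi=-\tfrac{1+m}2|y|^2-\tfrac m2(q+1/\varepsilon)^2.$$
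With $\varepsilon$ fixed, $G$ is $C$-smooth. Take $f_i=\tau G(\varepsilon x/2,y,q)$ with a universal $\tau\le\min\{1/C,\frac14\}$. Its PŁ constants are $\tau\varepsilon^2/24$ and $\tau\varepsilon^3/(12\sqrt{\bar\eta})$. They are at least $\mu_1$ and $\mu_2$ when $\kappa_0$ is large and $c_1=(\tau\varepsilon^3/12)^2$.

**Step 3: The orbit.** In the coordinates of $G$, the step-sizes are $\tau\varepsilon^2\alpha_k/4$ and $\tau\beta_k$. Start at $(re_1,e_2,0)$. Whenever $q=0$, $|x|\le2r$ and $\frac12\le|y|\le2$, all cutoffs equal $1$ and
$$\nabla G=\big(y,\ x,\ \varepsilon(x\wedge y-r)\big).$$
The pair $(x/r,y)$ then follows Lemma A.2 with $\omega=\eta/\bar\eta$ and $\sqrt{a_1b_1}=\tau\varepsilon n\sqrt{\alpha_1\beta_1}/2\le\frac12$. By induction, $x\wedge y=r$, $q=0$ and $|x|/r,|y|\in[\frac12,2]$ after every step. Along this orbit $\Phi\asymp r$, $-\Psi\asymp1$ and $|G|\le5r$. Hence $V\asymp r$ and $V'\asymp1$ at all times. ∎

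### B.4 Proof of Theorem 1

We use three noiseless quadratics, each scaled so that $W(z_0)=\Delta$. Write $a=n\alpha\le b=n\beta$.

**(Q1)** For $F=-y^2/2$ and $\beta\ge2$, the error never decreases.

**(Q2)** For $F=\mu_1x^2/2$, $\alpha\le2$ and $k\le K$, the error is $(1-\alpha\mu_1)^{2nk}\Delta\ge e^{-4\mu_1aK}\Delta$.

**(Q3)** Let $F=\frac12(\mu_1x^2+xy-\mu_2y^2)$ and $\beta\le2$. The two passes are $x\leftarrow\rho_1x-a'y$ and $y\leftarrow\rho_2y+b'x$, where
$$\rho_1=(1-\alpha\mu_1)^n,\qquad a'=\tfrac12\kappa_1(1-\rho_1)\ge\tfrac14\min\{a,\kappa_1\},$$
and $\rho_2,b'$ are defined in the same way from $\beta,\mu_2$. In either order, the characteristic polynomial of the epoch matrix takes the value $(1+\rho_1)(1+\rho_2)-a'b'$ at $-1$. So the matrix has a real eigenvalue at most $-1$ whenever
$$\min\{a,\kappa_1\}\min\{b,\kappa_2\}\ge64.\tag{4}$$
Here $W$ is a positive definite quadratic form. Take two copies of the game, started at $W$-orthogonal points of error $\Delta/2$ each. The total error after $k$ epochs is $\Delta/2$ times the squared Frobenius norm, in this basis, of the $k$-th power of the epoch matrix. Under (4) it is at least $\Delta/2$.

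Now set
$$\beta_*=\frac{c_1tQ}{3000\,nK}.$$

**Part (a).** If $\beta\ge2$ or (4) holds, use Q1 or Q3. Otherwise $\beta<2$. Since $a\le b$ and $\kappa_0\ge8$, we also have $a<8$ and $a\min\{b,\kappa_2\}<64$. Three cases remain.

**Case 1: $\eta\le c_1\kappa_2^2$.** Either $ab<64$, or $a\kappa_2<64$ and $ab=\eta a^2\le64^2$. So Proposition B.2 applies. After dilation it gives an error of at least $c\Delta$.

**Case 2: $\eta>c_1\kappa_2^2$ and $\beta<\beta_*$.** Since $Q\le\kappa_1\kappa_2^2$, we have $aK\le t\kappa_1/3000$. Then Q2 gives at least $e^{-t}\Delta$.

**Case 3: $\eta>c_1\kappa_2^2$ and $\beta\ge\beta_*$.** Proposition B.1 applies with an empty sum. Dilating with
$$\lambda^2=c\min\{\Delta/(\kappa_1\kappa_2),\ \sigma^2\phi_\bullet(n\beta_*)\}$$
meets the bounds on the initial error and the variance. The error is then at least $c\min\{\Delta,S\phi_\bullet(n\beta_*)\}$. This implies (1), because $\phi_\bullet(cw)\ge c^2\phi_\bullet(w)$ for $c\le1$.

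**Part (b).** Here $n\alpha_1\le n\beta_1\le1$. If $\eta\le c_1\kappa_2^2$, use Proposition B.2. Otherwise, with $t=1$, the epochs with $\beta_k<\beta_*$ satisfy $\sum n\alpha_k\le\kappa_1/3000$. Proposition B.1 applies, and we dilate as in Case 3.

**Part (c).** If $\beta<2$ and $\eta>2nK$, then $aK<1$ and Q2 suffices. In every other case the argument for (a) works with Q1–Q3, or with $\bar\eta$ equal to $\eta$ rounded down to a power of two that is at most $2nK$. The threshold $\beta_*$ does not depend on the step-sizes. Counting the versions with exchanged players, a list of $N\le C\log(2nK)$ instances thus covers all pairs $(\alpha,\beta)$.

Dilate each instance with $\lambda^2=1/N$ and add them on disjoint sets of variables. The sum satisfies Assumptions 1 and 2, its blocks evolve separately, and variances and errors add. It therefore belongs to $\mathcal P$ and satisfies (1) with $c/N$. ∎

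## C Analysis of AGDA-RR and AGDA-AS

We prove Theorem 2. Normalize $\Phi^*=0$ and write $D=\Phi-F$. We use the following facts from [16, Lemmas A.1–A.3], as restated in [4]:

- $\Phi$ is $(1+\kappa_2)$-smooth and $\mu_1$-PŁ.
- $\nabla\Phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$ of $F(x,\cdot)$.
- $D(x,y)\ge\frac{\mu_2}2\,{\rm dist}(y,\arg\max F(x,\cdot))^2$.

The last two give $|\nabla_xF-\nabla\Phi|^2\le2\kappa_2D$.

**Step 1: Epoch-level update rule.** For RR and AS, a round is an epoch and $(a,b)=(n\alpha,n\beta)$. For US, a round is one pair of steps and $(a,b)=(\alpha,\beta)$. In all cases $b\le\frac18$ and $a\le1/(292\kappa_2^2)$. Write a round as
$$x^+=x-a\tilde g_x,\qquad y^+=y+b\tilde g_y,$$
and put $g_x=\nabla_xF(x,y)$, $g_y=\nabla_yF(x^+,y)$ and $\nu^2=\sigma^2\phi_\bullet(w)$. We claim that, conditionally on the past, the bias $e=\mathbb E\tilde g_x-g_x$ and the second moment satisfy
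$$|e|^2\le8a^2|g_x|^2+8\nu^2,\qquad a\,\mathbb E|\tilde g_x|^2\le3a|g_x|^2+2\nu^2.\tag{5}$$
The same bounds hold for $(\tilde g_y,g_y,b)$ conditionally on $x^+$. For AS we fix the permutations, so that expectations are trivial.

For US, (5) follows from unbiasedness and $\nu^2=b\sigma^2$. Otherwise put $\varsigma=\sigma/\sqrt n$ for RR and $\varsigma=\sigma$ for AS, so that $\nu=b\varsigma$. The sum of the first $j$ centered component gradients at $(x,y)$ has $L^2$ norm at most $n\varsigma$. For AS this is Cauchy–Schwarz. For RR its second moment is at most $j(n-j)\sigma^2/(n-1)$ by [10, Lemma 1].

Let $r$ be the largest $L^2$ distance of an inner iterate from $x$. Smoothness gives $r\le a(|g_x|+\varsigma+r)$. Every component is used once, so
$$\mathbb E|\tilde g_x-g_x|^2\le r^2\le8a^2(|g_x|^2+\varsigma^2).$$
This implies (5). The ascent pass is treated in the same way.

**Step 2: One round in terms of $V$.** We have
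$$-\langle\nabla\Phi,g_x\rangle\le\kappa_2D-\tfrac12|\nabla\Phi|^2-\tfrac12|g_x|^2,\qquad-\langle\nabla\Phi,e\rangle\le\tfrac14|\nabla\Phi|^2+|e|^2.$$
The $2\kappa_2$-smoothness of $\Phi$ and (5) then give
$$\mathbb E\Phi(x^+)-\Phi(x)\le a\big[-\tfrac14|\nabla\Phi|^2-\tfrac14|g_x|^2+\kappa_2D+10\kappa_2\nu^2\big].\tag{6}$$
Similarly, the smoothness of $F$, Young's inequality and (5) give
$$F(x,y)-\mathbb EF(x^+,y)\le a\big[2|g_x|^2+5\nu^2\big],$$
$$\mathbb E[F(x^+,y^+)\mid x^+]-F(x^+,y)\ge b\big[\tfrac14|g_y|^2-5\nu^2\big].$$
The first of these and (6) yield
$$\mathbb ED(x^+,y)\le D+a\big[\kappa_2D+2|g_x|^2+15\kappa_2\nu^2\big].$$
The second and the PŁ inequality in $y$ yield
$$\mathbb ED(x^+,y^+)\le\Big(1-\frac b{2\kappa_2}\Big)\mathbb ED(x^+,y)+5b\nu^2.$$
Combining these with (6), $V=\Phi+D/10$ and $b=\frac{73}2\kappa_2^2a$, we obtain
$$\mathbb EV^+-V\le a\big[-\tfrac14|\nabla\Phi|^2-\tfrac1{20}|g_x|^2-\tfrac7{10}\kappa_2D+30\kappa_2^2\nu^2\big].\tag{7}$$

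**Step 3: One round in terms of the Moreau envelope.** Let
$$M(x)=\min_{x'}\{\Phi(x')+|x'-x|^2\}.$$
The function being minimized is $1$-strongly convex, since it is a maximum of such functions. Let $\hat x$ be its minimizer and $d=x-\hat x$, so that $\nabla\Phi(\hat x)=2d$. Strong convexity and the PŁ inequality for $\Phi$ give
$$0\le M\le\Phi\le M+\tfrac12|\nabla\Phi|^2,\qquad M\le3\kappa_1|d|^2.\tag{8}$$

Strong convexity also gives $\Phi(x)\ge\Phi(\hat x)+\frac32|d|^2$. On the other hand,
$$\Phi(\hat x)\ge F(\hat x,y)\ge\Phi(x)-D-\langle g_x,d\rangle-\tfrac12|d|^2.$$
Hence $\langle g_x,d\rangle\ge|d|^2-D$. Now expand $M(x^+)\le\Phi(\hat x)+|d-a\tilde g_x|^2$ and use (5), (8) and $-2\langle d,e\rangle\le|d|^2+|e|^2$. This gives
$$\mathbb EM^+-M\le a\Big[-\frac M{3\kappa_1}+2D+4a|g_x|^2+10\nu^2\Big].\tag{9}$$

**Step 4: Convergence analysis.** Put $\mathcal L=M+4V/\kappa_2$ and $\rho=1-a/(3\kappa_1)$. Add $4/\kappa_2$ times (7) to (9). The coefficient of $|g_x|^2$ is negative, that of $D$ is $-\frac45$, and $|\nabla\Phi|^2\ge2\Phi/\kappa_1$. Therefore
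$$\mathbb E\mathcal L^+\le\rho\,\mathcal L+130a\kappa_2\nu^2.$$
Since $\mathcal L_0\le5V_0$, after $k$ rounds we have
$$\mathbb EM_k\le5\rho^kV_0+390\kappa_1\kappa_2\nu^2.$$

To return from $M$ to $V$, substitute $\frac14|\nabla\Phi|^2\ge\frac12(\Phi-M)$ from (8) into (7):
$$\mathbb EV_{k+1}\le\Big(1-\frac a2\Big)\mathbb EV_k+\frac a2\,\mathbb EM_k+30a\kappa_2^2\nu^2.$$
Because $15(1-a/2)+5a/2\le15\rho$, induction gives
$$\mathbb EV_k\le15\rho^kV_0+(390\kappa_1\kappa_2+60\kappa_2^2)\nu^2.$$
In the final round $ak=n\alpha K=2wK/(73\kappa_2^2)$, which proves Theorem 2. ∎

## D Literature Review

Lower bounds for sampling without replacement were developed for minimization by Safran and Shamir [14, 15] and Rajput et al. [12]. Cha et al. [2] obtained $\Omega(\kappa\sigma^2/\mu nK^2)$ for RR, and Kim et al. [8] obtained $\Omega(\kappa\sigma^2/\mu K^2)$ for IG. When the noise may grow with the gradient and $\kappa\gtrsim n$, these two papers also prove $\Omega(\kappa^2\sigma^2/\mu n^2K^2)$ for arbitrary orders and $\Omega(\kappa^2\sigma^2/\mu K^2)$ for IG, for large $K$. Two of our devices come from this line of work. Adding one block per step-size regime is standard there, and Rajput et al. [13] assign a coordinate to each component in order to handle all permutations.

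For minimax problems, Yang et al. [16] introduced the 2PŁ class and the function $V$. Das et al. [4] introduced AGDA-RR and AGDA-AS, and Step 2 of Appendix C follows these two analyses. Cho and Yun [3] obtained the same $\kappa^8$ dependence for variants that update both players at every step. The survey [6] lists only lower bounds inherited from minimization for shuffling on the 2PŁ class.

Mourrat [11] showed that the descent-ascent flow can circle the saddle point of a 2PŁ function. The closest lower bound to ours is that of Ha [7], who treats independent gradient noise on nonconvex-PŁ games. That work proves the necessity of a quadratic step-size ratio and balances slow descent against ascent noise over non-increasing schedules. Our case analysis has the same outline, and Proposition B.2 is the counterpart of its small-ratio result. Its noise construction uses an independent-sample oracle with a new block of coordinates for each update. Proposition B.1 instead uses a fixed finite sum whose noise sums to zero in every epoch.

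The bounded orbits of alternating updates on bilinear games, which underlie Lemma A.2, are due to Bailey et al. [1]. The use of the Moreau envelope as a potential is due to Davis and Drusvyatskiy [5], and Lin et al. [9] applied it to descent-ascent methods.
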